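# Common Zeros from Relative and Generalized Resolvents: Complexity and an Asymptotic Parallelogram Law

Claude

*Autonomous unpublished manuscript*

Let $E$ be a uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. We seek a common solution for two finite families of maximal monotone operators, one given by relative resolvents and the other by generalized resolvents. We assume that a solution lies in the unit ball and count only resolvent evaluations. We prove that every residual $\varepsilon>0$ can be reached in a number of evaluations independent of the operators if and only if
$$\|x_n+y_n\|^2+\|x_n-y_n\|^2-2\|x_n\|^2-2\|y_n\|^2\to0$$
for all bounded $\{x_n\}$ and weakly null $\{y_n\}$. This holds for deterministic and for randomized methods, and follows from two-sided estimates in terms of the nonadditivity of $J$. For $p\ne2$ and small $\varepsilon$, no finite bound exists in infinite-dimensional $L^p$ or $W^{1,p}$, and one operator of each kind in $\ell_p^d$, $d\ge3$, costs $\varepsilon^{-\Theta(d)}$ evaluations. We also show that alternating the two resolvents with constant relaxations converges weakly to a solution for all consistent data only in Hilbert spaces.

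## 1. Introduction and Preliminaries

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with dual $E^*$. Weak convergence is written $\rightharpoonup$. The normalized duality mapping $J:E\to E^*$ is the gradient of $\frac12\|\cdot\|^2$. It is a strictly monotone bijection with $J(tx)=tJx$ for real $t$.

Fix nondecreasing functions $\gamma:(0,\infty)\to(0,1]$ and $\omega:(0,\infty)\to(0,\infty)$, with $\omega(0+)=0$, such that for $\|x\|,\|y\|\le6$
$$
\begin{aligned}
\|x-y\|\ge t&\ \Longrightarrow\ \Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-\gamma(t),\\
\|x-y\|\le t&\ \Longrightarrow\ \|Jx-Jy\|\le\omega(t).
\end{aligned}\tag{1}
$$
The first implication is required in both $E$ and $E^*$. Such functions exist. In $L^p$ spaces they can be taken, for $t\le1$, to be multiples of powers of $t$ depending only on $p$ (see [1, 2]).

Put $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. On the same ball, (1) and the gradient inequality give
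$$\|x-y\|\ge t\ \Longrightarrow\ \varphi(x,y)\ge2\gamma(t),\quad\langle x-y,Jx-Jy\rangle\ge2\gamma(t).\tag{2}$$
Integration along a segment in this ball gives
$$\big|\|x+h\|^2-\|x\|^2-2\langle h,Jx\rangle\big|\le2t\,\omega(t)\qquad(\|h\|\le t).\tag{3}$$

**Definition 1** (see [3]). Let $A\subset E\times E^*$ and $B\subset E^*\times E$ be maximal monotone and let $r>0$. The *relative resolvent* $Q_r^A=(J+rA)^{-1}J$ and the *generalized resolvent* $R_r^B=(I+rBJ)^{-1}$ are single-valued mappings of $E$ into itself.

**Lemma 2** (see [3]). *For every $x\in E$,*
$$
\begin{aligned}
\varphi(z,Q_r^Ax)+\varphi(Q_r^Ax,x)&\le\varphi(z,x)&&\text{if }0\in Az,\\
\varphi(x,R_r^Bx)+\varphi(R_r^Bx,z)&\le\varphi(x,z)&&\text{if }0\in BJz.
\end{aligned}
$$
*In each case the image of $x$ therefore has norm at most $\|x\|+2\|z\|$.*

If $A$ and $B$ are the normal cone operators of nonempty closed convex sets $C\subset E$ and $K\subset E^*$, the resolvents do not depend on $r$. In that case $Q_r^A$ is the generalized projection $\Pi_C$, and
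$$
\begin{aligned}
y=\Pi_Cx&\iff y\in C,\quad\langle u-y,Jx-Jy\rangle\le0\ \ (u\in C),\\
w=R_r^Bx&\iff Jw\in K,\quad\langle x-w,\xi-Jw\rangle\le0\ \ (\xi\in K).
\end{aligned}\tag{4}
$$

Rockafellar's proximal point method [4] was carried over to Banach spaces with the relative resolvent by Kamimura, Kohsaka and Takahashi [5] in 2004, and with the generalized resolvent by Ibaraki and Takahashi [6] in 2007.

In 2014, Wei and Tan [7] treated two finite families at once. They proved weak convergence in smooth, uniformly convex spaces in which $J$ and $J^{-1}$ are weakly sequentially continuous. One of their schemes uses relative resolvents for both families, and the other uses generalized resolvents for both.

What happens when there is one family of each kind? Let $A_i\subset E\times E^*$ and $B_j\subset E^*\times E$ be maximal monotone, and let $N,M\ge1$. The *mixed problem* is to find a point of
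$$S=\bigcap_{i=1}^NA_i^{-1}0\ \cap\ \bigcap_{j=1}^M(B_jJ)^{-1}0.$$
This imposes one convex condition on $x$ and another on $Jx$. We measure accuracy by
$$\operatorname{res}(x)=\max_{i,j}\big\{\|x-Q_1^{A_i}x\|,\ \|x-R_1^{B_j}x\|\big\}.$$

**Definition 3.** A *call* evaluates one resolvent at one point, with any $r>0$. A deterministic method chooses its calls and its output as arbitrary functions of the preceding answers. Let $\operatorname{Det}(\varepsilon)$ be the least number of calls with which some such method achieves $\operatorname{res}(x)\le\varepsilon$ whenever $S$ meets the closed unit ball. Define $\operatorname{Ran}(\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$ on each such instance. Both numbers may be infinite.

Either family alone is easy in every $E$. Start at $0$ and repeatedly apply a resolvent that moves the current point by more than $\varepsilon$. By Lemma 2 and (2), this ends after at most $1/(2\gamma(\varepsilon))$ moves. The mixed problem is governed instead by the following quantities.

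**Definition 4.** For $\delta>0$, let $\nu(\delta)$ be the supremum of the cardinalities of finite subsets of the unit ball in which any two distinct points satisfy
$$\|J(x+y)-Jx-Jy\|\ge\delta.$$
Put
$$\Delta(x,y)=\|x+y\|^2+\|x-y\|^2-2\|x\|^2-2\|y\|^2.$$
We say that $E$ satisfies the *asymptotic parallelogram law* if $\Delta(x_n,y_n)\to0$ whenever $\{x_n\}$ is bounded and $y_n\rightharpoonup0$.

We study two schemes. The first, for $N=M=1$, alternates the steps of [5] and [6]:
$$
\begin{aligned}
v_n&=J^{-1}\big[(1-\beta)Jx_n+\beta JQ_r^Ax_n\big],\\
x_{n+1}&=(1-\beta')v_n+\beta'R_r^Bv_n.
\end{aligned}\tag{A}
$$
The second adapts the hybrid and shrinking projection methods [8, 9]. Given $\lambda_n>0$, put $C_1=E$ and $K_1=E^*$, and choose $x_n$ according to
$$
\begin{aligned}
&d_n(x)=\max\{\operatorname{dist}(x,C_n),\operatorname{dist}(Jx,K_n)\},\\
&\|x_n\|^2+\lambda_nd_n(x_n)\le\inf_{x\in E}\{\|x\|^2+\lambda_nd_n(x)\}+1/n,\\
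&y_{n,i}=Q_1^{A_i}x_n,\qquad w_{n,j}=R_1^{B_j}x_n,\\
&C_{n+1}=\{u\in C_n:\langle y_{n,i}-u,Jx_n-Jy_{n,i}\rangle\ge0\text{ for all }i\},\\
&K_{n+1}=\{\xi\in K_n:\langle x_n-w_{n,j},Jw_{n,j}-\xi\rangle\ge0\text{ for all }j\}.
\end{aligned}\tag{B}
$$
The choice of $x_n$ uses no calls. It is in general a nonconvex problem, and we make no claim about its arithmetic cost.

Section 2 shows that (A) is reliable only in Hilbert spaces, whereas (B) approaches $S$ in norm if $J$ is weakly sequentially continuous. Section 3 bounds the complexity above and below in terms of $\nu$, with constants depending on the accuracy and on $\gamma,\omega$. Section 4 contains the main theorem: the complexity is finite at every accuracy exactly when the asymptotic parallelogram law holds.

The closest earlier settings are Amari's em algorithm [10], which alternates between sets described in dual coordinate systems, and the alternation of left and right Bregman proximity operators in [11]. The latter assumes a jointly convex distance and convexity of both functions in the same coordinates. Sharp or nearly sharp evaluation counts are known in Euclidean and Hilbert spaces for one operator [12], finite sums [13] and maxima of convex functions [14]. We know of no earlier complexity result for the mixed problem outside Hilbert spaces.

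## 2. Convergence Theorems Based on Both Resolvents

**Theorem 5.** *Fix $\beta,\beta'\in(0,1]$ and $r>0$. The sequence (A) converges weakly to a point of $S$, for every $x_1$ and every pair $A,B$ with $S\ne\emptyset$, if and only if $E$ is a Hilbert space.*

*Proof.* In a Hilbert space, (A) iterates the product of two averaged mappings with a common fixed point, and weak convergence to such a point is classical [15]. The converse takes two steps.

*Step 1. If $E$ is not a Hilbert space, there are $x,y,z$ such that $v=x-y$ and $\psi=Jx-Jy$ satisfy*
$$\langle z,\psi\rangle>0>\langle v,Jz\rangle.\tag{5}$$

Suppose not, and fix $x\ne y$, so that $\langle v,\psi\rangle>0$. For $z\in\ker\psi$, apply the failure of (5) to $\pm z+tv$ and let $t\downarrow0$. This gives
$$\ker\psi\subset Z_v:=\{z:\langle v,Jz\rangle=0\}.$$
Every line parallel to $v$ meets $\ker\psi$, and by strict monotonicity it meets $Z_v$ at most once. Hence $\ker(J(y+v)-Jy)=Z_v$ for all $y$. Taking $y=0$ shows that $Z_v=\ker Jv$.

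For $z\in\ker Jv$, take $y=tz$ to obtain $\langle z,J(v+tz)\rangle=t\|z\|^2$. Integration gives $\|v+tz\|^2=\|v\|^2+t^2\|z\|^2$. Every two-dimensional subspace has a basis $v,z$ with $z\in\ker Jv$, so it is Euclidean. Thus $E$ is a Hilbert space, a contradiction.

*Step 2. Construction of a stationary sequence outside $S$.*

Take $x,y,z$ as in (5). Put $\hat x=J^{-1}(Jy+\psi/\beta)$ and $\hat y=x-v/\beta'$. Let $A$ and $B$ be the normal cone operators of
$$C=\{u:\langle u-\hat x,\psi\rangle\ge0\},\qquad K=\{\xi:\langle v,\xi-J\hat y\rangle\le0\}.$$
By (5), $tz\in S$ for large $t$. By (4), $Q_r^Ay=\hat x\ne y$ and $R_r^Bx=\hat y$. If $x_1=y$, then $v_n=x$ and $x_n=y\notin S$ for all $n$. □

**Theorem 6.** *Suppose that $J$ is weakly sequentially continuous and $S$ meets the unit ball. Let $\{x_n\}$ be generated by (B) with $\lambda_n=n$. Then $\{x_n\}$ is relatively compact in norm, and each cluster point is an element of $S$ of least norm. In particular, $\operatorname{dist}(x_n,S)\to0$, and $\{x_n\}$ converges strongly if that element is unique.*

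*Proof. Step 1. For any positive $\lambda_n$, and without weak continuity,*
$$\operatorname{res}(x_n)\ge\varepsilon\ \Longrightarrow\ d_{n+1}(x_n)\ge\gamma(\varepsilon)/3.\tag{6}$$

We have $Jx_n-Jy_{n,i}\in A_iy_{n,i}$ and $x_n-w_{n,j}\in B_jJw_{n,j}$. Monotonicity therefore gives $d_n(z)=0$ for all $z\in S$ and all $n$. Hence $\|x_n\|^2+\lambda_nd_n(x_n)\le2$, and Lemma 2 gives $\|y_{n,i}\|,\|w_{n,j}\|\le4$.

If $\|x_n-y_{n,i}\|\ge\varepsilon$ and $u\in C_{n+1}$, then by (2)
$$6\|x_n-u\|\ge\langle x_n-u,Jx_n-Jy_{n,i}\rangle\ge\langle x_n-y_{n,i},Jx_n-Jy_{n,i}\rangle\ge2\gamma(\varepsilon).$$
If $\|x_n-w_{n,j}\|\ge\varepsilon$, the same computation gives $6\|Jx_n-\xi\|\ge2\gamma(\varepsilon)$ for $\xi\in K_{n+1}$.

*Step 2. Weak cluster points are strong cluster points and solve the problem.*

Let $x_{n_k}\rightharpoonup x$, so that $Jx_{n_k}\rightharpoonup Jx$. For $n\ge m$ we have $d_m(x_n)\le d_n(x_n)\le2/n$. The distance to a closed convex set is weakly lower semicontinuous, so $d_m(x)=0$ for all $m$.

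Consequently $\|x_n\|^2\le\|x\|^2+1/n$, and uniform convexity yields $x_{n_k}\to x$. It follows that $d_{n_k+1}(x_{n_k})\to0$, and then $\operatorname{res}(x_{n_k})\to0$ by (6). The graphs of the operators are closed, so $x\in S$. Finally, $\|x_n\|^2\le\|z\|^2+1/n$ for every $z\in S$, so $x$ has least norm. □

## 3. Complexity Theorems Based on the Nonadditivity of $J$

**Theorem 7.**

(i) *For every $\varepsilon>0$ there are $\delta,\varepsilon',L>0$, depending only on $\varepsilon,\gamma,\omega$, such that*
$$\operatorname{Det}(\varepsilon)\le L(N+M)\min\{\nu(\delta),\ \operatorname{Ran}(\varepsilon')+1\}.$$
*This bound is achieved by (B) with $\lambda_n=12/\gamma(\varepsilon)$, stopped when $\operatorname{res}(x_n)\le\varepsilon$.*

(ii) *For every $\delta>0$ there are $\varepsilon,b>0$, depending only on $\delta,\gamma,\omega$, such that*
$$\nu(\delta)\le(\operatorname{Ran}(\varepsilon)+2)^b.$$
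*This remains true if the instances are restricted to one normal cone operator of each kind.*

*Proof.* The proof has seven steps.

*Step 1. Many separated solutions of almost least norm force many calls.*

Let $0<\sigma\le1$, $\lambda>0$ and $t\le2$, and put
$$\kappa=\gamma(\sigma/2),\qquad\eta=\kappa\sigma/100.$$
Let $C\subset E$ and $K\subset E^*$ be closed and convex. Suppose that $z_1,\dots,z_m\in C\cap J^{-1}K$ have mutual distances at least $\sigma$, that $\|z_k\|^2\le t$, and that
$$\|y\|^2+\lambda\operatorname{dist}(Jy,K)\ge t-3\eta\qquad(y\in C).\tag{7}$$
We claim that
$$\varepsilon\le\sigma/8,\quad\lambda\omega(4\varepsilon)\le\eta\quad\Longrightarrow\quad m\le\tfrac32(\operatorname{Ran}(\varepsilon)+1).\tag{8}$$

We hide one point just outside a convex set, a device familiar from oracle lower bounds for radii of convex bodies [16]. Assume $m\ge2$, and put
$$G_0=\{y\in C:\|y\|^2\le t-\kappa\},\qquad G_k=\operatorname{conv}(G_0\cup\{z_k\}).$$
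These sets are weakly compact, and $G_0$ contains $(z_1+z_2)/2$. In instance $k$, every $A_i$ is the normal cone operator of $G_k$ and every $B_j$ is that of $K$. Then $z_k$ is a solution of norm at most $2$. By homogeneity, a method of accuracy $\varepsilon$ for the unit ball gives a method of accuracy $2\varepsilon$ for these instances.

First, each call distinguishes at most one instance from the data $(G_0,K)$. Indeed, let $y=\Pi_{G_0}x$. If $\|z_k-y\|\ge\sigma/2$, then $(y+z_k)/2\in G_0$ by (1). Thus $\langle z_k-y,Jx-Jy\rangle\le0$, and (4) gives $\Pi_{G_k}x=y$. At most one index satisfies $\|z_k-y\|<\sigma/2$. The answers for $B_j$ do not depend on $k$.

Second, an output succeeds in at most one instance. Suppose that $\operatorname{res}(x)\le2\varepsilon$ in instance $k$, and let $y=\Pi_{G_k}x$. Then $y$ is within $4\varepsilon$ of the point $R_1^{B_1}x\in J^{-1}K$, so (7) gives $\|y\|^2\ge t-4\eta$. Write $y=\theta c+(1-\theta)z_k$ with $c\in G_0$ and $\theta\in[0,1]$. Convexity gives $\|y\|^2\le t-\theta\kappa$, so $\theta\le4\eta/\kappa$. Since $\|c-z_k\|\le3$,
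$$\|x-z_k\|\le2\varepsilon+12\eta/\kappa<\sigma/2.$$

Now fix the random choices of a method with $q$ calls, and run it with the answers of $(G_0,K)$. This run agrees with the runs on all but at most $q$ instances, and its output succeeds in at most one. The method therefore succeeds in at most $q+1$ instances. Averaging over the random choices gives $2m/3\le q+1$, which proves (8).

*Step 2. A bound on the length of chains.*

Let $0<a\le1$ and $\lambda=4/a$. An *$a$-chain of length $n$* consists of closed convex sets
$$C_1\times K_1\supset\dots\supset C_{n+1}\times K_{n+1},$$
the last of which contains $(z,Jz)$ for some $\|z\|\le1$, and of points $x_1,\dots,x_n$ such that
$$\|x_k\|^2+\lambda d_k(x_k)\le\inf_x\{\|x\|^2+\lambda d_k(x)\}+\frac1k,\qquad d_{k+1}(x_k)\ge a.\tag{9}$$
Here $d_k$ is defined as in (B). We claim that there are $L,\delta,\varepsilon'>0$, depending only on $a,\gamma,\omega$, such that every $a$-chain satisfies
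$$n\le L\min\{\nu(\delta),\operatorname{Ran}(\varepsilon')+1\}.\tag{10}$$

By (9), both $\|x_k\|^2$ and $\lambda d_k(x_k)$ lie in $[0,2]$. For $l>k$ we thus have $d_{k+1}(x_l)\le a/2$, whereas $d_{k+1}(x_k)\ge a$. Choose $\sigma\in(0,a/2]$ with $\omega(\sigma)<a/2$. Then the points $x_k$ have mutual distances at least $\sigma$. Define $\kappa$ and $\eta$ as in Step 1.

We may assume $n\ge1/\eta$. Sort the indices $k\ge1/\eta$ according to the integer parts of $\|x_k\|^2/\eta$ and $\lambda d_k(x_k)/\eta$. A largest class $I$ satisfies
$$n\le1/\eta+(1+2/\eta)^2|I|.\tag{11}$$
Put $l=\min I$, $t=\max_{k\in I}\|x_k\|^2$ and $s=\max_{k\in I}d_k(x_k)$. Let $C$ and $K$ be the closed $s$-neighborhoods of $C_l$ and $K_l$. Then $x_k\in C\cap J^{-1}K$ for $k\in I$. For $y\in C$, (9) at the index $l$ gives
$$\|y\|^2+\lambda s+\lambda\operatorname{dist}(Jy,K)\ge\|y\|^2+\lambda d_l(y)\ge t+\lambda s-3\eta.$$
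This is (7). By Step 1, $|I|\le\frac32(\operatorname{Ran}(\varepsilon')+1)$ for a suitable $\varepsilon'$.

Next let $j,k\in I$ be distinct, and apply (7) to $y=(x_j+x_k)/2$. We have $\|y\|^2\le t-\gamma(\sigma)$ and $(Jx_j+Jx_k)/2\in K$. Hence
$$\frac\lambda2\|J(x_j+x_k)-Jx_j-Jx_k\|\ge\gamma(\sigma)-3\eta\ge\frac{\gamma(\sigma)}2.$$
The points $x_k/2$ lie in the unit ball, so $|I|\le\nu(\delta)$ with $\delta=\gamma(\sigma)/(2\lambda)$. Together with (11), the two bounds on $|I|$ prove (10).

*Step 3. Proof of* (i).

Take $a=\gamma(\varepsilon)/3$. By Step 1 of Theorem 6, the iterations of (B) before it stops form an $a$-chain. Each iteration uses $N+M$ calls. Apply (10), and increase $L$ by one for the last iteration.

*Step 4. Diffuse random vectors.*

All random vectors below are defined on finite probability spaces. For an integer $k\ge1$, put $p_k=\operatorname{Ran}(1/k)+2$. This sequence is nondecreasing. Call a random vector $g$ in $E$ or $E^*$ *$k$-diffuse* if $p_k<\infty$ and
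$$\mathbb P\big(\psi(g)>1/k\big)\le p_k^{-k}$$
for every linear functional $\psi$ of norm at most one. Directly from the definition:

> If $k'\ge k$, a $k'$-diffuse vector is $k$-diffuse after conditioning on any event of probability at least $p_k^{k-k'}$. Probability at least $2^{k-k'}$ is therefore sufficient.

Put $k^*=k+k\lceil18/\gamma(1/k)\rceil$, and assume $p_k<\infty$. We claim the following for every random vector $v$ with $\|v\|\le6$. There are an event of probability at least $p_k^{k-k^*}$, and a point $c$ in the convex hull of the values of $v$ on that event, such that $v-c$ is $k$-diffuse after conditioning on it. By the preceding observation, any $k^*$-diffuse vector is $k$-diffuse after this conditioning.

To prove the claim, let $c$ be the point of least norm in the convex hull of the values of $v$. If $v-c$ is not $k$-diffuse, condition on an event $\{\psi(v-c)>1/k\}$ of probability greater than $p_k^{-k}$. The new point of least norm, $c'$, satisfies $\|c'-c\|>1/k$. Since $(c+c')/2$ lies in the old hull, (1) gives
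$$\|c'\|^2\ge\|c\|^2+2\gamma(1/k).$$
This can be repeated at most $18/\gamma(1/k)$ times, which proves the claim.

*Step 5. Approximate weak continuity.*

Put $\Gamma(x,y)=\|x+y\|^2-\|x\|^2-\|y\|^2$. We claim that for every $\alpha>0$ there is $k$, depending only on $\alpha,\gamma,\omega$, such that
$$\mathbb E\,|\langle w,J(u+g)-Ju\rangle|\le\alpha,\qquad\mathbb E\,|\Gamma(u,g)|\le\alpha\tag{12}$$
for all fixed $u,w$ with $\|u\|\le3$, $\|w\|\le1$, and all $k$-diffuse $g$ with $\|g\|\le3$.

Since
$$\Gamma(u,g)=2\int_0^1\langle u,J(su+g)-J(su)\rangle\,ds,\tag{13}$$
the second estimate follows from the first, applied with $\alpha/6$. The variable in the first estimate is bounded by $9$, and $w$ can be replaced by $-w$. It therefore suffices, given $\beta\in(0,1)$, to find $k$ such that
$$\mathbb P\big(\langle w,J(u+g)-Ju\rangle>\beta\big)<\beta.$$

Choose $a>0$ with $2a+\omega(2a)\le\beta/6$, and take $L,\varepsilon'$ from (10). Choose integers $l$ and $k$ with
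$$1/l\le\min\{a,\varepsilon'\},\qquad2^{l-1}>L+1,\qquad k\ge l^*+\log_2(1/\beta).$$
Suppose that the event above has probability at least $\beta$. Condition on it, and then apply Step 4 to $J(u+g)$. We obtain $\xi$ with $\|\xi-Ju\|>\beta$ such that both $g$ and $J(u+g)-\xi$ are $l$-diffuse.

Put $X=(u+g)/6$, $u_0=u/6$ and $\xi_0=\xi/6$. Then $\|X\|\le1$, and $X-u_0$ and $JX-\xi_0$ are $l$-diffuse. By the choice of $a$, every $x\in E$ satisfies
$$\|x-u_0\|\ge2a\qquad\text{or}\qquad\|Jx-\xi_0\|\ge2a.$$

Construct a chain starting from $E\times E^*$. At step $n$, choose $x_n$ to satisfy the first condition in (9). If $\|x_n-u_0\|\ge2a$, take a unit functional $\psi$ norming $x_n-u_0$, and intersect $C_n$ with $\{y:\psi(y-u_0)\le a\}$. Otherwise cut $K_n$ in the same way, using $Jx_n-\xi_0$. In both cases $d_{n+1}(x_n)\ge a$.

Each cut excludes $(X,JX)$ with probability at most $p_l^{-l}$. Some value of $(X,JX)$ therefore survives $p_l^l-1$ cuts, and we obtain an $a$-chain of that length. Now (10) gives $p_l^l-1\le Lp_l$, which contradicts $p_l\ge2$ and $2^{l-1}>L+1$.

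*Step 6. Approximate additivity in norm.*

We claim that for every $\alpha>0$ there is $k$, depending only on $\alpha,\gamma,\omega$, such that
$$\mathbb E\,\|J(u+g)-Ju-Jg\|\le\alpha\tag{14}$$
for all fixed $u$ with $\|u\|\le2$ and all $k$-diffuse $g$ with $\|g\|\le2$.

Write $Z=J(u+g)-Ju-Jg$. Since $\|Z\|\le8$, it suffices to obtain $\mathbb P(\|Z\|>\beta)<\beta$ for a given $\beta\in(0,1)$. Choose $s\in(0,1/2]$, then $\alpha'>0$, and then $l$, so that (12) holds with $\alpha'$ for $l$-diffuse vectors and
$$4\omega(2s)+\alpha'/s+\alpha'+2/l+2^{3-l}<\beta.\tag{15}$$
Take $k\ge(2l)^*+\log_2(1/\beta)$.

Suppose that $\mathbb P(\|Z\|>\beta)\ge\beta$, and condition on this event. Choose a random unit vector $W\in E$ with $\langle W,Z\rangle=\|Z\|$. After a further conditioning as in Step 4, we have $W=w+v$, where $w$ is fixed, $\|w\|\le1$, $\|v\|\le2$, and both $v$ and $g$ are $2l$-diffuse. A union bound shows that $g+sv$ is $l$-diffuse.

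Three applications of (3) give
$$\Gamma(u+sw,g+sv)-\Gamma(u,g)=2s\big(\|Z\|+\langle v,Ju\rangle+\langle w,Jg\rangle\big)+e,$$
where $|e|\le8s\,\omega(2s)$. By (12), each of the two $\Gamma$ terms has mean absolute value at most $\alpha'$. So does $\langle w,Jg\rangle$, by (12) with $u=0$. Diffuseness of $v$ gives $\mathbb E|\langle v,Ju\rangle|\le2/l+2^{3-l}$.

Thus $\mathbb E\|Z\|$ is at most the left side of (15). This is impossible, because $\|Z\|>\beta$ on the conditioned space.

*Step 7. Proof of* (ii).

Take $k$ from Step 6 with $\alpha=\delta/10$. Put $\varepsilon=1/k$ and $b=k^*$. We may assume $p_k<\infty$.

Let $X$ be uniform on a set of $m$ points as in Definition 4. By Step 4, after restriction to a subset of at least $mp_k^{-b}$ points, we have $X=c+g$ with $\|c\|\le1$, $\|g\|\le2$ and $g$ being $k$-diffuse. Let $X'=c+g'$ be an independent copy. By (14), applied conditionally on $X$ in the first case, each of
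$$
\begin{gathered}
J(X+X')-J(X+c)-Jg',\qquad J(X+c)-2Jc-Jg,\\
JX-Jc-Jg,\qquad JX'-Jc-Jg'
\end{gathered}
$$
has mean norm at most $\alpha$. Hence
$$\mathbb E\|J(X+X')-JX-JX'\|\le4\alpha<\delta/2.$$
If the subset had at least two points, we would have $\mathbb P(X\ne X')\ge1/2$, and this expectation would be at least $\delta/2$. The subset is therefore a singleton, so $m\le p_k^b$.

The only instances used for the lower bound were those of Step 1, which gives the last assertion of (ii). □

In $\ell_p^d$, the cost is that of exhaustive search, up to a constant in the exponent.

**Corollary 8.** *Let $1<p<\infty$ and $p\ne2$. There are $c_1,c_2,\varepsilon_0>0$, depending only on $p$, such that for $E=\ell_p^d$, $d\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$\varepsilon^{-c_1d}\le\operatorname{Ran}(\varepsilon)\le\operatorname{Det}(\varepsilon)\le(N+M)\,\varepsilon^{-c_2d}.$$

*Proof.* By Steps 2 and 3 above, the iterates of (B) before it stops lie in the ball of radius $2$ and are $\sigma$-separated. For small $\varepsilon$ we can take $\sigma$ to be a fixed power of $\varepsilon$. There are at most $(1+4/\sigma)^d$ such points, which gives the upper bound.

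For the lower bound, prescribe first coordinates:
$$C=\{y:y(1)=1/2\},\qquad K=\{\xi:\xi(1)=2^{1-p}\}.$$
For $y\in C$ we have $\|y\|\ge1/2$ and
$$\operatorname{dist}(Jy,K)=2^{1-p}\big|\|y\|^{2-p}-1\big|.$$
Since $p\ne2$, (7) holds with $t=1$ and some $\lambda$ depending only on $p$.

The set $C\cap J^{-1}K$ is a translate of a sphere in $\ell_p^{d-1}$ whose radius lies in $[1/2,1]$. Let a maximal $\sigma$-separated subset of it have $m$ points. The ball bounded by this sphere is covered by at most $2m/\sigma$ balls of radius $2\sigma$. Comparing volumes gives $m\ge\frac18(4\sigma)^{-(d-2)}$.

Take $\sigma=\varepsilon^{c}$ with $c=c(p)>0$ small. The hypotheses of (8) then hold for small $\varepsilon$. Since $d-2\ge d/3$, the lower bound follows. □

## 4. A Characterization Based on the Parallelogram Law

**Theorem 9.** *For a uniformly convex and uniformly smooth space $E$ and any $N,M\ge1$, the following are equivalent:*

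(i) $\operatorname{Det}(\varepsilon)<\infty$ *for every $\varepsilon>0$;*

(ii) $\operatorname{Ran}(\varepsilon)<\infty$ *for every $\varepsilon>0$;*

(iii) *$J$ and $J^{-1}$ are weakly sequentially continuous, and $\Delta(x_n,y_n)\to0$ whenever $x_n\rightharpoonup0$ and $y_n\rightharpoonup0$;*

(iv) *$E$ satisfies the asymptotic parallelogram law;*

(v) $\nu(\delta)<\infty$ *for every $\delta>0$.*

*Proof.* Theorem 7 gives (v)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Four steps close the cycle.

*Step 1.* (ii) *implies weak sequential continuity of $J$ and $J^{-1}$.*

Suppose that $J$ lacks this property. After scaling and passing to a subsequence, there are $u,w,h_n$ in the unit ball and $\alpha>0$ such that $h_n\rightharpoonup0$ and
$$\langle w,J(u+h_n)-Ju\rangle>\alpha\qquad\text{for all }n.$$
Take $k$ from (12), and an integer $s$ with $\omega(1/s)\le1/(4k^2)$. Pass inductively to a subsequence such that $|\langle h_n,Jz\rangle|\le1/(4k^2)$ whenever $sz$ is a sum of fewer than $s$ terms with distinct earlier indices.

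Applying (3) successively shows that the mean of any $s$ terms with distinct indices has squared norm at most $1/k^2$. A functional of norm at most one therefore exceeds $1/k$ on fewer than $s$ terms. The vector $g$ chosen uniformly from the first $sp_k^k$ terms is thus $k$-diffuse, and it violates (12).

For $J^{-1}$, let $\xi_n\rightharpoonup\xi$. Every weak subsequential limit $x$ of the bounded sequence $\{J^{-1}\xi_n\}$ satisfies $Jx=\xi$. Hence $J^{-1}\xi_n\rightharpoonup J^{-1}\xi$.

By (13) and dominated convergence, weak sequential continuity of $J$ also gives
$$\Gamma(u,h_n)\to0\qquad(u\in E,\ h_n\rightharpoonup0).\tag{16}$$
This is property $(m_2)$ of Kalton and Werner [17].

*Step 2.* (ii) *implies the rest of* (iii).

We use random signs, in the spirit of Opial's oscillation example in $L^p$ [18]. Let $\{x_n\}$ and $\{y_n\}$ be weakly null sequences in the unit ball with $\Delta(x_n,y_n)\to\ell$. It suffices to prove $\ell=0$.

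Fix $\alpha\in(0,1)$, take $k$ from (12), and choose an integer $m\ge2k^2p_k^k$. By equicontinuity, $\Gamma(u,ax_n+by_n)\to0$ uniformly for $u$ in a compact set and $|a|,|b|\le1$. We can therefore choose $m$ terms successively, relabeled $1,\dots,m$, such that $|\Delta(x_i,y_i)-\ell|\le\alpha$ and
$$\Big|\,\Big\|\sum_{i=1}^m(a_ix_i+b_iy_i)\Big\|^2-\sum_{i=1}^m\|a_ix_i+b_iy_i\|^2\Big|\le\alpha\qquad(|a_i|,|b_i|\le1).\tag{17}$$

With independent uniform signs $\epsilon_i$, put
$$u=m^{-1/2}\sum_ix_i,\qquad g=m^{-1/2}\sum_i\epsilon_iy_i.$$
By (17), $\|u\|^2,\|g\|^2\le2$, and $\|\sum b_iy_i\|^2\le2$ whenever $\sum b_i^2=1$. Consequently, for $\|\psi\|\le1$,
$$\mathbb E\,\psi(g)^2=\frac1m\sum_i\psi(y_i)^2\le\frac2m.$$
Chebyshev's inequality shows that $g$ is $k$-diffuse, so $|\mathbb E\,\Gamma(u,g)|\le\alpha$ by (12). On the other hand, (17) gives
$$\Big|\mathbb E\,\Gamma(u,g)-\frac1{2m}\sum_i\Delta(x_i,y_i)\Big|\le3\alpha.$$
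Hence $|\ell|\le9\alpha$. Since $\alpha$ is arbitrary, $\ell=0$.

*Step 3.* (iii) *implies* (iv).

Let $\{x_n\}$ be bounded and $y_n\rightharpoonup0$. Arguing along subsequences, we may write $x_n=x+h_n$ with $h_n\rightharpoonup0$. Then
$$\Delta(x_n,y_n)=\Delta(h_n,y_n)+\Gamma(x,h_n+y_n)+\Gamma(x,h_n-y_n)-2\Gamma(x,h_n).$$
Every term on the right tends to zero, by (iii) and (16).

*Step 4.* (iv) *implies* (v).

Given $\delta>0$, choose $s\in(0,1]$ and then $\beta>0$ with $\beta/s+4\omega(s)<\delta$. Put
$$Y=\Big\{y:\|y\|\le1,\ \sup_{\|x\|\le2}|\Delta(x,y)|>\beta\Big\}.$$
By (iv), $Y$ contains no weakly null sequence. In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set. Hence some weak neighborhood $V$ of $0$ misses $Y$.

Let $y\in V$, and let $\|x\|,\|y\|,\|w\|\le1$. By (3), the difference $\Delta(x+sw,y)-\Delta(x,y)$ is within $8s\,\omega(s)$ of
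$$2s\langle w,J(x+y)+J(x-y)-2Jx\rangle.$$
That difference has absolute value at most $2\beta$, so
$$\|J(x+y)+J(x-y)-J(2x)\|<\delta.\tag{18}$$

By weak compactness, the unit ball is a union of finitely many sets in each of which the half-difference of any two points belongs to $V$. Apply (18) to the midpoint and the half-difference of two such points. It shows that a set as in Definition 4 has at most one point in each piece. Thus $\nu(\delta)<\infty$. □

**Corollary 10.** *In each of the following cases, $\operatorname{Ran}(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$, already for $N=M=1$.*

(i) *$E$ contains an isomorphic copy of $\ell_p$, where $1<p<\infty$ and $p\ne2$. This includes infinite-dimensional $L^p(\mu)$ and $W^{1,p}(\Omega)$, under every equivalent uniformly convex and uniformly smooth norm.*

(ii) *$E=\ell_2(X)$, where $X$ is uniformly convex, uniformly smooth and not isometric to a Hilbert space.*

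*Proof.* For (i), we use Krivine's theorem [19, 20]: for every $\theta>0$, each tail of a sequence equivalent to the basis of $\ell_p$ has two blocks that are $(1+\theta)$-equivalent to the basis of $\ell_p^2$. This gives weakly null sequences with
$$\Delta(x_n,y_n)\to2^{1+2/p}-4\ne0.$$
The listed spaces contain $\ell_p$ as the closed span of disjointly supported functions.

For (ii), choose $x,y\in X$ with $\Delta(x,y)\ne0$ and place them in the $n$th coordinate. In both cases Theorem 9 applies, and $\operatorname{Ran}$ is nonincreasing in $\varepsilon$. □

*Remark 11.* By Theorem 9, the weak continuity hypothesis of [7] is necessary for a uniform rate in the mixed problem. It is not sufficient. For $p\ne2$, the space $\ell_2(\ell_p^2)$ is isomorphic to a Hilbert space, and $J$ and $J^{-1}$ act coordinatewise, so both are weakly sequentially continuous. Theorem 6 applies there, but Corollary 10 excludes a uniform rate for any method.

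*Remark 12.* The spaces in Theorem 9 need not be isomorphic to Hilbert spaces. Let $E$ be the $\ell_2$-sum of the spaces $\ell_{q_n}^{m_n}$, where $2<q_n\le3$, $q_n\to2$ and $m_n^{1/2-1/q_n}\to\infty$. Sums of this kind were studied by Henson and Raynaud [21] for their ultrapowers.

This space is uniformly convex and uniformly smooth by Day's theorem [22], applied to $E$ and $E^*$. It is not isomorphic to a Hilbert space, because its summands have unbounded Banach–Mazur distance from Euclidean spaces. By Clarkson's estimate [23], in the $n$th summand
$$|\Delta(x,y)|\le2(2^{1-2/q_n}-1)(\|x\|^2+\|y\|^2).$$
The defect $\Delta$ is the sum of its coordinate defects, and a weakly null sequence tends to zero in norm in each summand. Hence $E$ satisfies the asymptotic parallelogram law.

*Remark 13.* The $p$-Laplacian Dirichlet problem considered in [7], with zero right-hand side, has the mixed form. In $E=L^p(\Omega;\mathbb R^d)$, let $C$ consist of the gradients of functions with the prescribed trace, and let $K\subset E^*$ consist of the divergence-free fields. Then $C\cap J^{-1}K$ consists of the gradient of the $p$-harmonic solution. This particular instance is also a convex minimization problem. Our lower bounds concern the worst case and do not apply to methods that exploit such additional structure.
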